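# Should Hessians Be Communicated? Tight Round Complexity of Federated Bilevel Optimization over All Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many communication rounds are needed to find a point with $\|\nabla\Phi\|^2\le\epsilon$ in nonconvex–strongly-convex federated bilevel optimization with heterogeneous devices. We make no structural assumption on the algorithm: devices know their own functions completely, have unlimited computing power, and send arbitrary bit strings. Let $d$ be the dimension and $\kappa$ the lower-level condition number. In high dimension, we prove that $\Omega(\kappa^{5/2}/\epsilon)$ rounds are necessary whenever messages are polynomially shorter than a Hessian. We also prove that $\Omega(\kappa^{2}/\epsilon)$ rounds are necessary even for messages of $\exp(d^{0.99})$ bits. For quadratic and mildly nonquadratic lower levels, both bounds are attained up to absolute constants, the first by sending vectors and the second by sending Hessians. Thus communicating Hessians saves a factor $\Theta(\sqrt\kappa)$ in the worst case, and the $O(1/\epsilon)$ round complexity of momentum-based methods cannot be improved by any amount of local work.

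## 1 Introduction

Hyperparameter optimization and meta-learning on distributed data lead to the *federated bilevel optimization problem*

$$
\min_{x\in\mathbb R^{d_x}}\ \Phi(x)=\frac1K\sum_{k=1}^K f^{(k)}(x,y^*(x))
\quad\text{s.t.}\quad
y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}\frac1K\sum_{k=1}^K g^{(k)}(x,y),
\tag{1.1}
$$

where device $k$ holds $f^{(k)}$ and $g^{(k)}$. The goal is an $\epsilon$-stationary point, meaning $\|\nabla\Phi(x)\|^2\le\epsilon$.

Gao [1] showed that, for homogeneous data, local steps with momentum-based variance reduction reach such a point in $O(1/\epsilon)$ rounds. The same order was later obtained for heterogeneous data [2]. These methods transmit only vectors, although $\nabla\Phi$ depends on the inverse of the *global* lower-level Hessian. The introduction of [1] leaves open whether Hessian and Jacobian matrices ought to be transmitted. This raises two questions. Can better local updates or better messages beat $1/\epsilon$ rounds? How much can be gained by sending matrices?

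Existing lower bounds do not answer either question. They count oracle calls [3, 4], or they restrict how iterates and messages are formed [5, 6]. A real device holds its own data and can process it in any way. A lower bound for such devices must locate the difficulty in what they do not know about each other, and it must allow for every possible encoding of a Hessian.

### 1.1 Contribution

We answer both questions for heterogeneous devices in high dimension.

- Every randomized protocol that sends at most $d^2/\mathrm{poly}(\kappa,1/\epsilon)$ bits needs $\Omega(\kappa^{5/2}/\epsilon)$ rounds. The $\sqrt\kappa$ cost of the lower level therefore *multiplies* the number of upper-level steps. No warm start, sketch or local solver can amortize it.
- Every randomized protocol that sends at most $\exp(c\,d\epsilon/\kappa^2)$ bits needs $\Omega(\kappa^2/\epsilon)$ rounds. The same proof gives $\Omega(1/\epsilon)$ for single-level nonconvex federated learning.
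- A warm-started hypergradient method matches both bounds when the lower-level Hessian is constant or varies slowly.

| Result | Bound | Applies to |
|---|---|---|
| [1], [2] | $O(1/\epsilon)$ rounds, $\kappa$ fixed | methods sending vectors |
| [6] | $\Omega(1/\epsilon)$ rounds | zero-respecting single-level methods |
| [4] | $\Omega(\kappa^{5/2}/\epsilon)$ oracle calls | deterministic methods on one machine |
| Theorem 1 | $\Omega(\kappa^{5/2}/\epsilon)$ rounds | **all** protocols with $d^{2-\delta}$-bit messages |
| Theorem 2 | $\Omega(\kappa^{2}/\epsilon)$ rounds | **all** protocols with $\exp(d^{1-\delta})$-bit messages |
| Theorem 3 | $O(\kappa^{5/2}/\epsilon)$ and $O(\kappa^{2}/\epsilon)$ rounds | sending vectors and Hessians, respectively |

*Table 1: Complexity of finding an $\epsilon$-stationary point. Here $\delta>0$ is fixed and $d$ is large. The last row assumes $L_0L_2\le\mu L_1$ (see Section 3).*

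## 2 Related Work

### 2.1 Bilevel Optimization

Ghadimi and Wang [7] analyzed inexact hypergradient descent, and Ji, Yang and Liang [8] improved it with warm starts. Our upper bounds follow this approach and serve to certify tightness.

Carmon et al. [3] proved nonconvex oracle lower bounds using chain functions. The closest work to ours is that of Chen, Ji and Zhang [4]. They prove the oracle bound $\Omega(\kappa^{5/2}/\epsilon)$ and show that it is tight up to logarithms for quadratic lower levels. We borrow their idea of inserting a lower-level chain of length about $\sqrt\kappa$ and gain about $\kappa$ between consecutive upper-level blocks. Further oracle bounds, including noise terms, appear in [9]. Oracle bounds do not apply to devices that can read their whole functions.

### 2.2 Federated Learning

Federated bilevel methods include [1, 2, 10] and the fully first-order method of [11]. For convex problems, Arjevani and Shamir [5] proved round lower bounds under a span assumption, by giving odd and even links of a chain to different devices. We use the same split. Their assumption-free bound covers one round, and they asked for assumption-free bounds for many rounds. Patel et al. [6] treat nonconvex problems for zero-respecting methods. The unconditional bounds of [12, 13] for convex problems are of order $d\log(1/\epsilon)$ bits per device, which one message can carry.

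Our proofs draw on pointer chasing [14] and on the use of a hidden but verifiable path in lower bounds for local search [15, 16]. We also use the standard technique of bounding a moment through repeated trials, as in [17]. The main new ingredient is a way to make a pointer path verifiable by a smooth objective without making it faster to follow.

## 3 Preliminaries

**Assumptions.** We use the regularity assumptions of [1], without noise and without homogeneity. Write $f,g$ for the averaged functions and $d=d_x+d_y$.

**Assumption 1.** Each $g^{(k)}$ is $\mu$-strongly convex in $y$.

**Assumption 2.** Each $f^{(k)}$ is $L_0$-Lipschitz. The gradients $\nabla f^{(k)},\nabla g^{(k)}$ are $L_1$-Lipschitz. The matrices $\nabla^2_{xy}g^{(k)},\nabla^2_{yy}g^{(k)}$ are $L_2$-Lipschitz.

**Assumption 3.** $\Phi(0)-\inf\Phi\le\Delta$, and $\|\nabla_yg^{(k)}(0,0)\|\le L_0$ for all $k$.

The last condition is used only to initialize the algorithm and encode its messages. Put

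$$
\kappa=\frac{L_1}{\mu},\qquad \ell=L_1+\frac{L_0L_2}{\mu},\qquad N_*=\frac{\kappa^2L_1\Delta}{\epsilon},\qquad R_*=\sqrt\kappa\,N_* .
$$

**Hypergradient.** Let $v(x,y)=[\nabla^2_{yy}g]^{-1}\nabla_yf$ and $G(x,y)=\nabla_xf-\nabla^2_{xy}g\;v(x,y)$. The following facts are standard.

**Lemma 1.** We have $\nabla\Phi(x)=G(x,y^*(x))$ and $\|\nabla\Phi\|\le2\kappa L_0$. The maps $y^*$, $v$, $G$, $\nabla\Phi$ are Lipschitz with constants $\kappa$, $\ell/\mu$, $2\kappa\ell$, $4\kappa^2\ell$, respectively.

**Protocols.** In each round, every device uploads a bit string of prescribed length and the server replies. An upload is any measurable function of the device's own functions, earlier replies, and shared or private randomness. Replies are free. At the end the server outputs a point. A protocol *solves* a class of instances if, on each instance, this point is $\epsilon$-stationary with probability at least $2/3$. We write $B$ for the total number of uploaded bits.

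Noiseless instances are special cases of stochastic ones, so our lower bounds cover stochastic methods. By Markov's inequality, they also cover guarantees in expectation. Throughout, $c$ and $C$ denote sufficiently small and sufficiently large absolute constants.

## 4 Round Complexity of Federated Bilevel Optimization Problems

### 4.1 Messages Shorter than a Hessian

**Theorem 1.** Let $K\ge2$, $\kappa\ge C$, $N_*\ge C$, $L_0^2\ge L_1\Delta$ and $d\ge CR_*^3$. Suppose a protocol solves all instances of total dimension $d$ that satisfy Assumptions 1–3 and have quadratic $g^{(k)}$. If

$$
B\le\frac{c\,d^2}{R_*^4\log\kappa},
$$

then the protocol uses at least $cR_*=c\,\kappa^{5/2}L_1\Delta/\epsilon$ rounds.

The proof is in Appendices A–C. Two groups of devices hold alternate members of a sequence of about $R_*$ random rotations, stored in their lower-level Hessians. Applying the rotations in turn to a starting vector gives a path. One group also holds exponentially long lists, each hiding one point of the path among random decoys.

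The upper level penalizes the distance to the convex hulls of these lists. After transport by the lower level, two consecutive hulls meet essentially in the segment from the origin to the true point. A weak bilinear reward then forces every stationary point to reveal a late point of the path. Finally, a change of measure shows that a list is useless until the protocol has followed the path that far.

**Remark 1.** In these instances, the only private data of the first group are its lower-level Hessians. A device in the second group that received them could solve the whole problem alone.

### 4.2 Messages of Subexponential Length

**Theorem 2.** Let $K\ge2$, $\kappa\ge2$, $N_*\ge C$, $L_0^2\ge L_1\Delta$ and $d\ge CN_*\log N_*$. Suppose a protocol solves all instances of total dimension $d$ that satisfy Assumptions 1–3 and in which all $g^{(k)}$ equal one publicly known quadratic. If

$$
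B\le\exp(c\,d/N_*),
$$

then the protocol uses at least $cN_*=c\,\kappa^2L_1\Delta/\epsilon$ rounds.

**Corollary 1.** Consider single-level minimization of the average of $K\ge2$ functions with $L_1$-Lipschitz gradients and initial gap at most $\Delta$. The conclusion of Theorem 2 holds with $N_*=L_1\Delta/\epsilon$, under the same conditions on $N_*$, $d$ and $B$.

### 4.3 Matching Algorithms

> **Algorithm 1** (warm-started hypergradient descent)
>
> Set $\alpha=1/(8\kappa^2\ell)$, $S=\lceil100\kappa^2\ell\Delta/\epsilon\rceil$ and $x_0=0$. Obtain $y_0,v_0$ by repeating Steps 2–3 with Option V at $x=0$, starting from zero, $O(\log(2+\kappa\ell L_0/(\mu\sqrt\epsilon)))$ times.
>
> For $t=0,\dots,S-1$:
> 1. Set $x_{t+1}=x_t-\alpha\big(\nabla_xf(x_t,y_t)-\nabla^2_{xy}g(x_t,y_t)v_t\big)$.
> 2. Starting from $y_t$, approximately minimize $g(x_{t+1},\cdot)$ to get $y_{t+1}$.
> 3. Starting from $v_t$, approximately minimize $\frac12v^\top\nabla^2_{yy}g\,v-\langle\nabla_yf,v\rangle$, with derivatives taken at $(x_{t+1},y_{t+1})$, to get $v_{t+1}$.
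>
> In Steps 2–3, *Option V* takes $\lceil12\sqrt\kappa\rceil$ accelerated gradient steps and *Option H* takes two Newton steps. Each averaged derivative costs one round. Output a uniformly random $x_t$ with $t<S$.

**Theorem 3.** Under Assumptions 1–3, Algorithm 1 solves (1.1). Its initialization takes $\tilde O(\sqrt\kappa)$ rounds of vector messages. After that:

- Option V uses $O(\sqrt\kappa\,S)$ rounds, with messages of $\tilde O(\sqrt\kappa\,d)$ bits.
- Option H uses $O(S)$ rounds, with messages of $\tilde O(d^2)$ bits.

Here $\tilde O$ hides logarithms of $d$ and of the problem parameters.

**Corollary 2.** Fix $K\ge2$ and $\delta\in(0,1/2)$. Let $\kappa\ge C$, $L_0^2\ge L_1\Delta$ and $L_0L_2\le\mu L_1$. For all sufficiently small $\epsilon$, and all $d$ above a polynomial in the parameters, the optimal number of rounds with $b$-bit messages is

$$
\begin{cases}
\Theta(\kappa^{5/2}L_1\Delta/\epsilon), & d^{1+\delta}\le b\le d^{2-\delta},\\[2pt]
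\Theta(\kappa^{2}L_1\Delta/\epsilon), & d^{2+\delta}\le b\le\exp(d^{1-\delta}).
\end{cases}
$$

The implied constants are absolute, and the degree of the polynomial depends on $\delta$.

This follows from Theorems 1–3 because $R$ rounds upload $KRb$ bits.

**Remark 2.** The condition $L_0L_2\le\mu L_1$ includes all quadratic lower levels. Without it, our bounds remain valid but differ by the factor $\ell/L_1$. In particular, the order $1/\epsilon$ is optimal for every $L_2$.

**Remark 3.** Heterogeneity is essential in this model, since identical devices with unlimited local access can each solve the problem alone. Our lower bounds do not concern the sample-limited homogeneous setting of [1].

## 5 Conclusion

We determined the high-dimensional round complexity of federated bilevel optimization over all protocols, for lower levels with constant or slowly varying Hessians. Sending Hessians saves a factor $\Theta(\sqrt\kappa)$. Polynomially shorter messages do no better than vectors, and subexponentially long messages do no better than Hessians. Two questions remain: whether the factor $\ell/L_1$ is necessary for all protocols, and how far the dimension requirement of Theorem 1 can be lowered.

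## Appendix A. Pointer Chasing with Hidden Lists

We fix a small absolute constant $\beta$ in Appendix B, then a small absolute constant $\theta$ in Appendix C, and finally $c$ and $C$.

Let $J\ge2$ be even and $M=\lceil e^{\theta n}\rceil$. We consider two settings. Each has a probability space $(\Omega,\gamma)$, a compact group of maps $U$, Markov kernels $P_U$ preserving $\gamma$, and a bit budget $B$.

- **Gaussian setting.** Here $\Omega=\mathbb R^n$, $\gamma=N(0,I/n)$ and $U\in O(n)$. The kernel $P_U(v,\cdot)$ is the law of $\rho Uv+\sigma\xi$, where $\xi\sim\gamma$, $0<\sigma\le1/e$ and $\rho=\sqrt{1-\sigma^2}$. We assume
$$n\ge CJ\log(J/\sigma),\qquad B\le \frac{cn^2}{J^2\log(1/\sigma)}.\tag{A.1}$$
- **Permutation setting.** Here $\gamma$ is uniform on $\Omega=\{1,\dots,M^3\}$, $U$ is a permutation, and $P_U(v,\cdot)$ is the point mass at $U(v)$. We assume
$$n\ge C\log J,\qquad B\le e^{\theta n/4}.\tag{A.2}$$

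**The game.** Draw independent Haar maps $U_1,\dots,U_J$. Draw pointers $v_0\sim\gamma$ and $v_j\sim P_{U_j}(v_{j-1},\cdot)$. For each odd $j$, form a list $\mathcal C_j$ of $M$ points. It has $v_j$ in a uniformly random position and independent $\gamma$-distributed *decoys* elsewhere.

Both players know $v_0$. Alice owns the odd maps. Bob owns the even maps and all the lists. They run a deterministic protocol with $J$ alternating messages, Alice speaking first. The messages have prescribed lengths, possibly zero, adding up to at most $B$. Let $\pi_j$ denote the first $j$ messages. Put

$$
\eta=\frac1{100J^2},\qquad D=\log(2^B/\eta),\qquad s_0=e^{-\theta n/4}.
$$

In both settings our assumptions give

$$
\sqrt{s_0}\le\eta/8,\qquad \eta^{-1}\sqrt{D/M}\le s_0.\tag{A.3}
$$

The first lemma says that limited information about a map makes its output predictable on only a few inputs.

**Lemma 2.** Let $U$ have density at most $e^D$ with respect to Haar measure. Let $\bar P=\mathbb EP_U$ and $s\in[s_0,\sqrt{s_0}]$. Let $\mathcal E$ be the set of $v$ for which some set $S_v$ has $\gamma(S_v)\le s$ and $\bar P(v,S_v)>\eta$. Then $\gamma(\mathcal E)\le s\,e^{\theta n/(8J)}$.

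*Proof.* An optimal $S_v$ collects the points where $d\bar P(v,\cdot)/d\gamma$ is largest, so these sets can be chosen measurably.

*Gaussian setting.* Assume $\gamma(\mathcal E)>0$ and let $1\le k<n$. A *trial* draws $v$ from $\gamma$ conditioned on $\mathcal E$, draws $z\sim P_U(v,\cdot)$, and succeeds if $z\in S_v$. Let $w(U)$ be its success probability given $U$. By Jensen's inequality,

$$
\eta^k\le\mathbb E\,w(U)^k\le e^D\,\mathbb E_{\rm Haar}\,w(U)^k.\tag{A.4}
$$

The last expectation is the probability that $k$ trials with a common Haar map all succeed. Run them in turn, revealing $v$, $Uv$ and $z$ after each. Before any trial, $U$ is uniform on a coset $U_0H$, where $H$ is the pointwise stabilizer of a subspace of dimension $j\le k-1$.

Suppose for a moment that the next $v$ is drawn from $\gamma$ itself. The density $\Lambda$ of $(v,z)$ with respect to $\gamma\otimes\gamma$ is then the kernel of an operator on $L^2(\gamma)$. This operator is the Ornstein–Uhlenbeck operator with correlation $\rho$, followed by the rotation $U_0$ and the orthogonal projection onto $H$-invariant functions.

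The Ornstein–Uhlenbeck operator multiplies the Hermite space of degree $q$ by $\rho^q$. As a representation of $O(n)$, that space is isomorphic to the homogeneous polynomials of degree $q$. The $H$-invariant polynomials are freely generated by $j$ linear forms and one quadratic form. Computing the Hilbert–Schmidt norm therefore gives

$$
\|\Lambda\|^2_{L^2(\gamma\otimes\gamma)}=(1-\rho^2)^{-j}(1-\rho^4)^{-1}\le\sigma^{-2k}.
$$

By Cauchy–Schwarz, the event $\{v\in\mathcal E,\ z\in S_v\}$ has probability at most $\sigma^{-k}\sqrt{s\gamma(\mathcal E)}$. So each actual trial succeeds with conditional probability at most $\sigma^{-k}\sqrt{s/\gamma(\mathcal E)}$. Substituting in (A.4),

$$
\gamma(\mathcal E)\le s\exp\big(2D/k+2k\log(1/\sigma)+2\log(1/\eta)\big).
$$

Take $k=\lfloor\theta n/(64J\log(1/\sigma))\rfloor$. By (A.1), $k\ge1$ and the exponent is at most $\theta n/(8J)$.

*Permutation setting.* Let $k=\lfloor2D/\eta\rfloor+1$, which is at most $M^3/2$. Suppose $\mathcal E$ contains $k$ points, and let $Z$ count those among them with $U(v)\in S_v$. Under Haar measure, each of these events has conditional probability at most $2s$ given the earlier images. Hence $\mathbb E_{\rm Haar}e^Z\le e^{4sk}$. By Jensen's inequality and (A.3),

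$$
\eta k<\mathbb EZ\le D+4sk\le D+\eta k/2,
$$

a contradiction. Thus $\gamma(\mathcal E)\le2D/(\eta M^3)\le s_0\le s$. ∎

**Lemma 3.** Let $1\le j_*\le J$. If a set $S$ is determined by $(v_0,\pi_{j_*-1})$ and satisfies $\gamma(S)\le s_0$, then $\mathbb P(v_{j_*}\in S)\le1/10$.

*Proof.* The lists make the players' inputs dependent. We compare the true law $\mathbb P$ of the maps, pointers and messages with a law $\mathbb Q$ in which there are no lists.

*Step 1: definition of $\mathbb Q$.* Fix Bob's maps and the pointers. Draw lists in which $v_l$ is planted only for odd $l\le i$, all other entries being independent samples from $\gamma$. Let $w_i(\pi_j)$ be the probability that, with these lists, Bob answers Alice's messages in $\pi_j$ exactly as recorded in $\pi_j$. It depends on the pointers only through $v_0,\dots,v_i$. For even $j$,

$$
w_j=w_{j-1},\qquad w_j(\pi_{j-1})=w_{j-1}(\pi_{j-2}).\tag{A.5}
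$$

Under $\mathbb Q$, the maps and pointers have their original law, and Alice follows the protocol. For even $j$, Bob draws message $j$ with probability $w_j(\pi_j)/w_j(\pi_{j-1})$. If the denominator vanishes, he sends a fixed message.

*Step 2: under $\mathbb Q$, the next pointer is unpredictable.* Let $\mathcal F_j=(v_0,\dots,v_j,\pi_j)$, with $\mathcal F_{-1}$ trivial. The step from $\mathcal F_{j-1}$ to $\mathcal F_j$ uses only $\mathcal F_{j-1}$, fresh randomness, and the maps of the owner of $U_j$. The likelihood of $\mathcal F_j$ thus factors between the players, so their maps are independent given $\mathcal F_j$.

The step from $\mathcal F_{j-2}$ to $\mathcal F_{j-1}$ does not use the maps of the owner of $U_j$. Hence, given $\mathcal F_{j-1}$ and the other player's maps, the law of $v_j$ is

$$
\bar P_j(v_{j-1},\cdot),\qquad\text{where }\bar P_j=\mathbb E_{\mathbb Q}[P_{U_j}\mid\mathcal F_{j-2}].
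$$

Define $p_0(s)=s$ and $p_j(s)=\mathbb E_{\mathbb Q}\sup_{\gamma(S')\le s}\bar P_j(v_{j-1},S')$.

Given $v_0,\dots,v_{j-2}$, the map $U_j$ is Haar. There are at most $2^B$ transcripts. So, except with probability $\eta$, the realized $\pi_{j-2}$ has conditional probability at least $e^{-D}$. In that case $U_j$ has density at most $e^D$ given $\mathcal F_{j-2}$. (For $j\le2$ this is immediate.) Lemma 2 then gives an exceptional set determined by $\mathcal F_{j-2}$, and therefore

$$
p_j(s)\le2\eta+p_{j-1}\big(se^{\theta n/(8J)}\big)\qquad\text{for }s\in[s_0,\sqrt{s_0}].
$$

Iterating, and using (A.3),

$$
p_j(s_0)\le2J\eta+\sqrt{s_0}\le(2J+1)\eta.\tag{A.6}
$$

This bounds $\mathbb Q(v_j\in S')$ for any $S'$ of measure at most $s_0$ that is determined by $\mathcal F_{j-1}$ and the maps of the player who does not own $U_j$.

*Step 3: planting an unpredictable pointer changes little.* For odd $j$, regard

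$$
\varphi_j(v_j)=\frac{w_j(\pi_{j-1})}{w_{j-1}(\pi_{j-1})}
$$

as a function of $v_j$. This function is determined by $\mathcal F_{j-1}$ and Bob's maps. Say that a *failure* occurs at $j$ if $w_{j-1}(\pi_{j-1})<e^{-D}$ or $\varphi_j(v_j)<1-\eta$.

Let $j$ be even, let $\pi_j$ be consistent with Alice's input, and suppose there is no failure before $j$. By (A.5), Bob's probabilities telescope:

$$
\mathbb Q(\pi_j\mid\text{maps, pointers})=\frac{w_j(\pi_j)}{\prod_{l<j,\ l\text{ odd}}\varphi_l(v_l)}\le\frac{w_j(\pi_j)}{1-J\eta}.\tag{A.7}
$$

Now let $j$ be odd. Summing (A.7) over transcripts shows that a first failure at $j$ with $w_{j-1}(\pi_{j-1})<e^{-D}$ has probability at most $2\eta$.

Suppose instead that $w_{j-1}(\pi_{j-1})\ge e^{-D}$. In the experiment defining $w_{j-1}$, the entries of $\mathcal C_j$ are independent with law $\gamma$. Condition on Bob's consistency with $\pi_{j-1}$. The conditioned list has KL divergence at most $D$ from $\gamma^{\otimes M}$. By Bayes' rule, $\varphi_j$ is the density of a uniformly chosen entry of this list. Superadditivity and convexity of KL divergence show that this entry has divergence at most $D/M$ from $\gamma$. Pinsker's inequality and (A.3) give

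$$
\gamma\{\varphi_j<1-\eta\}\le\eta^{-1}\sqrt{D/M}\le s_0.
$$

Since Bob does not own $U_j$, (A.6) applies to this set. Summing over odd $j$,

$$
\mathbb Q(\text{some failure})\le\tfrac J2(2J+3)\eta.
$$

*Step 4: change of measure.* For a transcript consistent with Alice's input, $\mathbb P(\pi_J\mid\text{maps, pointers})=w_J(\pi_J)$. By (A.7), $\mathbb P\ge(1-J\eta)\mathbb Q$ on outcomes without failure. Applying (A.6) also to $S$,

$$
\mathbb P(v_{j_*}\notin S)\ge(1-J\eta)\Big(1-\tfrac J2(2J+3)\eta-(2J+1)\eta\Big)\ge\frac9{10}.\qquad∎
$$

## Appendix B. A Chain Whose Stationary Points Reveal the Path

Fix a smooth radial map $\psi:\mathbb R^n\to\mathbb R^n$ that is the identity on the ball of radius 3, is 1-Lipschitz, and satisfies $\|\psi\|\le4$. We choose it with second derivative bounded independently of $n$. Write $[0,z]$ for the segment from $0$ to $z$.

**Lemma 4.** The following holds for a sufficiently small absolute constant $\beta>0$. Let $u_0,\dots,u_N\in\mathbb R^n$ have norms in $[1-\beta^2,1+\beta^2]$. For $1\le i\le N$, let $E_i\ge0$ be convex and differentiable, let $\|z_i\|\le2$, and let $A_i,A_i'$ be linear maps into $\mathbb R^n$ of norm at most 1. Assume:

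1. $\|A_iz_i-u_{i-1}\|\le\beta^2$ and $\|A_i'z_i-u_i\|\le\beta^2$.
2. $E_i\le\beta^2$ on $[0,z_i]$.
3. For every $x$, the distance $e=\operatorname{dist}(x,[0,z_i])$ satisfies $\min(e,e^2)\le1200(E_i(x)+\beta^2)$.

With the convention $A_0'x_0=u_0$, define

$$
F(x_1,\dots,x_N)=\sum_{i=1}^NE_i(x_i)-\beta\sum_{i=1}^N\big\langle\psi(A'_{i-1}x_{i-1}),\psi(A_ix_i)\big\rangle.\tag{B.1}
$$

Then $F\ge-N$. Moreover, $\|\nabla F(x)\|\le\beta^2$ implies $\|x_N\|\le3$ and $\langle A_Nx_N,u_{N-1}\rangle\ge1/3$.

*Proof.* Clearly $F\ge-16\beta N\ge-N$. Suppose $\|\nabla F(x)\|\le\beta^2$. Write $\nabla_iF=\nabla E_i(x_i)-\beta q_i$, where $\|q_i\|\le8$. For $p\in[0,z_i]$, convexity and condition 2 give

$$
\beta^2\ge E_i(x_i)+\langle\nabla_iF+\beta q_i,\ p-x_i\rangle.\tag{B.2}
$$

Let $\alpha_iz_i$ be the point of the segment nearest to $x_i$, at distance $e_i$. Taking $p=\alpha_iz_i$ gives $E_i(x_i)\le\beta^2+9\beta e_i$. By condition 3,

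$$
\min(e_i,e_i^2)\le1200(2\beta^2+9\beta e_i).
$$

For small $\beta$ this forces $e_i=O(\beta)$. Hence $\|x_i\|<3$ for all $i$, and $\psi$ acts as the identity. So

$$
q_i=A_i^\top A'_{i-1}x_{i-1}+A_i'^\top A_{i+1}x_{i+1},
$$

where the second term is absent for $i=N$. Set $\alpha_0=1$ and $\alpha_{N+1}=0$. By condition 1,

$$
\langle q_i,z_i-x_i\rangle=(\alpha_{i-1}+\alpha_{i+1})(1-\alpha_i)+O(\beta).
$$

On the other hand, (B.2) with $p=z_i$ gives $\langle q_i,z_i-x_i\rangle\le4\beta$. Thus $\alpha_{i-1}(1-\alpha_i)\le1/4$ for small $\beta$. By induction, $\alpha_i\ge1/2$ for all $i$. Finally, $\langle A_Nx_N,u_{N-1}\rangle=\alpha_N+O(\beta)\ge1/3$. ∎

**Penalties.** Let $h(t)=t^2/2$ for $0\le t\le1$ and $h(t)=t-1/2$ for $t>1$. For a nonempty closed convex set $\mathcal K$, put $h_{\mathcal K}(x)=h(\operatorname{dist}(x,\mathcal K))$. This is the Moreau envelope of the distance to $\mathcal K$, so it is convex and 1-Lipschitz, with 1-Lipschitz gradient.

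Our functions $E_i$ will have the form $h(d_1)+h(d_2)$ for two distances $d_1,d_2$. Since $\min(t,t^2)\le2h(t)$, condition 3 follows from

$$
\operatorname{dist}(x,[0,z_i])\le6(d_1+d_2)+11\beta.\tag{B.3}
$$

## Appendix C. Proofs of the Lower Bounds

Split the devices into groups of sizes $\lceil K/2\rceil$ and $\lfloor K/2\rfloor$, simulated by Alice and Bob. To assign a term of $f$ or $g$ to a player, give it to each device in that group, multiplied by $K$ divided by the group size. This multiplier is at most 3. Public terms are given unchanged to all devices.

Once the randomness is fixed, both players can simulate the server. An $R$-round protocol then becomes a protocol with $2R$ alternating messages and $B$ bits.

### C.1 Proof of Theorem 1

Let $T$ be the largest even integer with $72T^2\le\kappa$, and let $m=3T$. Define

$$
\Gamma=m^2,\qquad\lambda=c_1L_1,\qquad r=\frac{\sqrt\epsilon}{\lambda\Gamma\beta^2},\qquad N=\Big\lfloor\frac{\Delta}{\lambda r^2}\Big\rfloor,\tag{C.1}
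$$

where $c_1$ is a small absolute constant. Then $N\ge2$, $N=\Theta(N_*)$ and $J:=NT=\Theta(R_*)$, with $J\le R_*$.

Use the Gaussian game with $n=\lfloor d/(N(m+1))\rfloor$ and $\sigma=\beta^2/(4T)$. Since $n\ge d/(8J)$ and $\log(1/\sigma)=O(\log\kappa)$, the hypotheses of the theorem imply (A.1). For $1\le i\le N$, put

$$
W_i=U_{iT}\cdots U_{(i-1)T+1},\qquad u_i=U_{iT}v_{iT-1},\qquad\mathcal D_i=U_{iT}\,\mathcal C_{iT-1}.
$$

Also put $u_0=v_0$, $\mathcal D_0=\{v_0\}$ and $\mathcal K_i=\operatorname{conv}(\{0\}\cup\mathcal D_i)$. Bob knows every $\mathcal K_i$, and $u_i\in\mathcal D_i$.

**Lower level.** The variables are $x_i\in\mathbb R^n$ and $y_{i,j}\in\mathbb R^n$, for $i\le N$ and $j\le m$. Any leftover dimensions are lower-level coordinates that appear only in the term $\|y\|^2$ below. Let $V_{i,T+l}=U_{(i-1)T+l}$ for $1\le l\le T$, and let all other $V_{i,j}$ be the identity. Define

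$$
y_i^{\rm in}=\frac1{\sqrt T}\sum_{j\le T}y_{i,j},\qquad y_i^{\rm out}=\frac1{\sqrt T}\sum_{j>2T}y_{i,j},
$$

$$
g(x,y)=\frac{L_1}8\bigg[\frac12\sum_{i=1}^N\sum_{j=1}^{m-1}\|y_{i,j+1}-V_{i,j}y_{i,j}\|^2+\frac{\|y\|^2}{2m^2}-\sum_{i=1}^N\langle x_i,y_i^{\rm in}\rangle\bigg].
$$

Assign the edge terms with odd $j$ to Alice and those with even $j$ to Bob. The other terms are public. Each player's edges are disjoint, so the Hessian of each $g^{(k)}$ has norm at most $(L_1/8)(6+1+1)=L_1$. Its strong convexity in $y$ is at least $L_1/(8m^2)\ge\mu$, and $\nabla_yg^{(k)}(0,0)=0$.

Substitute $y_{i,j}=V_{i,j-1}\cdots V_{i,1}\tilde y_{i,j}$. The edge terms become the quadratic form of the Laplacian $\mathcal L$ of a path on $m$ vertices. Let $\mathbf e_{\rm in},\mathbf e_{\rm out}$ be the unit-norm indicators of its first and last $T$ vertices. At $y=y^*(x)$,

$$
y_i^{\rm in}=a\Gamma x_i,\qquad y_i^{\rm out}=a'\Gamma W_ix_i,
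$$

where $a\Gamma=\mathbf e_{\rm in}^\top(\mathcal L+m^{-2}I)^{-1}\mathbf e_{\rm in}$ and $a'\Gamma=\mathbf e_{\rm out}^\top(\mathcal L+m^{-2}I)^{-1}\mathbf e_{\rm in}$.

The constant eigenvector contributes $m^2/3$ to both expressions. All other eigenvalues of $\mathcal L$ are at least $4\sin^2(\pi/2m)\ge4/m^2$, so together they contribute at most $m^2/4$ in absolute value. Hence $a$ and $a'$ are public numbers in $[1/12,1]$.

**Upper level.** Put $p_i=y_i^{\rm in}/(ar)$, $p_i'=y_i^{\rm out}/(a'r)$ and $p_0'=u_0$. Assign to Bob the function

$$
f(x,y)=\lambda r^2\sum_{i=1}^N\Big[h_{\mathcal K_{i-1}}(p_i)+h_{\mathcal K_i}(p'_i)-\beta\langle\psi(p'_{i-1}),\psi(p_i)\rangle\Big].
$$

Its gradient is $O(\lambda)$-Lipschitz and has norm $O(\lambda r\sqrt N)=O(\sqrt{\lambda\Delta})$. So Assumption 2 holds when $c_1$ is small. Moreover,

$$
\Phi(x)=\lambda r^2F(\Gamma x/r),\tag{C.2}
$$

where $F$ is (B.1) with $A_i=I$, $A_i'=W_i$ and $E_i(x)=h_{\mathcal K_{i-1}}(x)+h_{\mathcal K_i}(W_ix)$. We have $F(0)=0$ and $F\ge-N$, so Assumption 3 holds. All these properties hold for every outcome of the game. By (C.1),

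$$
\|\nabla\Phi(x)\|^2\le\epsilon\iff\|\nabla F(\Gamma x/r)\|\le\beta^2.\tag{C.3}
$$

**The hypotheses of Lemma 4.** Call an outcome *good* if:

- all pointers and all noise vectors $\xi$ have norms in $[1-\beta^2,1+\beta^2]$;
- $|\langle W_iw,w'\rangle|\le\beta^2$ for every $i$, every decoy $w\in\mathcal D_{i-1}$ and every $w'\in\mathcal D_i$.

In the second condition, $W_iw$ and $w'$ are independent with law $\gamma$. By Gaussian tail bounds, an outcome is bad with probability $O(JM^2)e^{-\Omega(\beta^4n)}$. This is at most $1/10$ if $\theta$ is small enough.

Consider a good outcome and take $z_i=u_{i-1}$. Each step satisfies $\|v_j-U_jv_{j-1}\|\le4\sigma$. Therefore $\|W_iu_{i-1}-u_i\|\le4T\sigma=\beta^2$, which gives conditions 1 and 2.

For condition 3, write the projection of $x$ on $\mathcal K_{i-1}$ as $\alpha u_{i-1}+w$, and that of $W_ix$ on $\mathcal K_i$ as $\alpha'u_i+w'$. Here $\alpha,\alpha'\in[0,1]$, and $w,w'$ are nonnegative combinations of decoys with total weight at most 1. Let $d_1,d_2$ be the two projection distances. Then

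$$
\|(\alpha-\alpha')u_i+W_iw-w'\|\le d_1+d_2+\beta^2.
$$

Taking the inner product with $W_iw$ gives $\|w\|^2-2\beta^2\le\|w\|(d_1+d_2+\beta^2)$. Hence $\|w\|\le d_1+d_2+3\beta$. Since $\operatorname{dist}(x,[0,z_i])\le d_1+\|w\|$, we obtain (B.3).

**Conclusion.** Let $j_*=(N-1)T$, and suppose a protocol solves the class with $2R<j_*$. Fix its randomness so that it succeeds with probability at least $2/3$ on our random instance. Let $w$ be the last block of $\Gamma\hat x/r$, where $\hat x$ is the output. Define

$$
S=\{v:\langle w,v\rangle\ge1/4\}\ \text{ if }\|w\|\le3,\qquad S=\emptyset\ \text{ otherwise}.
$$

This set is determined by $\pi_{j_*-1}$, and $\gamma(S)\le e^{-n/288}\le s_0$ for small $\theta$.

On a good outcome where the protocol succeeds, (C.3) and Lemma 4 give $\|w\|\le3$ and $\langle w,u_{N-1}\rangle\ge1/3$. As $\|u_{N-1}-v_{j_*}\|\le\beta^2$, we get $v_{j_*}\in S$. This happens with probability at least $2/3-1/10$, contradicting Lemma 3. Thus $R\ge(N-1)T/2\ge cR_*$. ∎

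### C.2 Proofs of Theorem 2 and Corollary 1

Take the public lower level $g(x,y)=\frac\mu2\|y\|^2-\frac{L_1}2\langle x,y\rangle$, padded as before. Then $y^*(x)=\Gamma x$ with $\Gamma=\kappa/2$. Define $\lambda,r,N$ by (C.1) with this $\Gamma$. Use the permutation game with $J=2N$ and $n=\lfloor d/(6N)\rfloor$. The hypotheses of the theorem imply (A.2).

For small $\theta$, a random choice shows that there are unit vectors $\iota(v)\in\mathbb R^n$, $v\in\Omega$, whose pairwise inner products are at most $\beta^2$ in absolute value. Fix such vectors publicly. Extend $\iota$ and the permutations linearly to $\mathbb R^\Omega$. Then

$$
\big|\,\|\iota\nu\|-\|\nu\|\,\big|\le\beta\|\nu\|_1\qquad\text{for all }\nu\in\mathbb R^\Omega.\tag{C.4}
$$

Let $\Sigma(\mathcal A)$ be the set of nonnegative vectors supported on $\mathcal A$ with total mass at most 1. Put $\mathcal D_0=\{v_0\}$ and $\mathcal D_i=U_{2i}\mathcal C_{2i-1}$. Each block now lies in $(\mathbb R^n)^3$. Define

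$$
\mathcal K_i^A=\{(\iota\tau,\ \iota U_{2i-1}\tau):\tau\in\Sigma(\Omega)\}\times\mathbb R^n,
$$

$$
\mathcal K_i^B=\{(\iota\nu,\ \iota\omega,\ \iota U_{2i}\omega):\nu\in\Sigma(\mathcal D_{i-1}),\ \omega\in\Sigma(\mathcal C_{2i-1})\}.
$$

Let $F$ be (B.1) with $E_i=h_{\mathcal K_i^A}+h_{\mathcal K_i^B}$, where $A_i$ and $A_i'$ select the first and third components. Put $u_i=\iota(v_{2i})$ and $z_i=(\iota(v_{2i-2}),\iota(v_{2i-1}),\iota(v_{2i}))$.

Set $f(x,y)=\lambda r^2F(y/r)$. Assign the terms involving $\mathcal K_i^A$ to Alice and the rest to Bob. As before, Assumptions 1–3, (C.2) and (C.3) hold. Conditions 1 and 2 of Lemma 4 hold with zero error.

Call an outcome *good* if $U_{2i-1}\mathcal D_{i-1}\cap\mathcal C_{2i-1}=\{v_{2i-1}\}$ for all $i$. This fails with probability at most $NM^2/M^3\le1/10$.

On a good outcome, let $\tau$ and $(\nu,\omega)$ represent the projections of a point $x$ on $\mathcal K_i^A$ and $\mathcal K_i^B$. Let $d_1,d_2$ be the projection distances. By (C.4), both $\|\tau-\nu\|$ and $\|U_{2i-1}\tau-\omega\|$ are at most $d_1+d_2+2\beta$. Hence

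$$
\|U_{2i-1}\nu-\omega\|\le e':=2(d_1+d_2)+4\beta.
$$

The supports of these two vectors can meet only at $v_{2i-1}$. With $\alpha=\omega(v_{2i-1})$, it follows that

$$
\|\nu-\alpha\mathbf 1_{v_{2i-2}}\|\le e',\qquad\|\omega-\alpha\mathbf 1_{v_{2i-1}}\|\le e'.
$$

Using (C.4) again, $\|x-\alpha z_i\|\le d_2+\sqrt3(e'+2\beta)$. This implies (B.3), so Lemma 4 applies.

Let $j_*=2(N-1)$ and suppose $2R<j_*$. Let $w$ be the first component of the last block of $\Gamma\hat x/r$. Put $S=\{v:\langle w,\iota(v)\rangle\ge1/4\}$ if $\|w\|\le3$, and $S=\emptyset$ otherwise. Summing over $S$ gives

$$
|S|/4\le3\sqrt{|S|+\beta^2|S|^2}.
$$

So $|S|\le288$ for small $\beta$, and $\gamma(S)\le s_0$. Success on a good outcome implies $v_{j_*}\in S$, which contradicts Lemma 3 as before. Thus $R\ge N-1\ge cN_*$.

For Corollary 1, omit the lower level and use the objective $\lambda r^2F(x/r)$ with $\Gamma=1$. ∎

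## Appendix D. Proofs of the Upper Bounds

**Proof of Lemma 1.** Implicit differentiation of $\nabla_yg(x,y^*(x))=0$ gives the formula for $\nabla\Phi$ and the bound $\|\nabla y^*\|\le\kappa$. We have $\|v\|\le L_0/\mu$, so $\|G\|\le2\kappa L_0$. The inverse Hessian is $L_2/\mu^2$-Lipschitz, so $v$ is $\ell/\mu$-Lipschitz. Hence $G$ has Lipschitz constant at most $L_1+L_2L_0/\mu+\kappa\ell\le2\kappa\ell$. Composing with $x\mapsto(x,y^*(x))$ gives the last claim. ∎

**Proof of Theorem 3.** We may assume $\sqrt\epsilon\le2\kappa L_0$, since otherwise every point is $\epsilon$-stationary. Put $\tau=\sqrt\epsilon/20$ and

$$
a_t=\|y_t-y^*(x_t)\|,\qquad b_t=\|v_t-v(x_t,y_t)\|,\qquad s_t=\|x_{t+1}-x_t\|,
$$

$$
e_t=2\kappa\ell a_t+L_1b_t+\tau/2,\qquad G_t=\|\nabla\Phi(x_t)\|.
$$

*Rounding.* We round the uploads so that the direction in Step 1 changes by at most $\tau/2$, and each execution of Steps 2–3 adds at most $\tau/4$ to $2\kappa\ell a+L_1b$. An accelerated step enlarges a perturbation by at most an absolute factor. Two Newton steps enlarge it by a factor polynomial in the parameters. The quantities sent have polynomially bounded size. So $\tilde O(\sqrt\kappa)$ bits per entry suffice for Option V, and $\tilde O(1)$ for Option H.

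By Lemma 1, the direction used in Step 1 is then within $e_t$ of $\nabla\Phi(x_t)$. In particular, $s_t\le\alpha(G_t+e_t)$.

*Tracking.* Suppose that, before rounding, each inner solve reduces the distance to its minimizer by a factor of 6. Then, before rounding,

$$
a_{t+1}\le\tfrac16(a_t+\kappa s_t),\qquad b_{t+1}\le\tfrac16\Big(b_t+\frac\ell\mu(2a_t+3\kappa s_t)\Big).
$$

Including rounding, we obtain

$$
e_{t+1}\le\tfrac16(2e_t+5\kappa^2\ell s_t)+\tau\le\tfrac12e_t+\tfrac16G_t+\tau.\tag{D.1}
$$

During initialization $x$ is fixed. The quantity $2\kappa\ell a+L_1b$ starts below $3\kappa\ell L_0/\mu$, and each repetition divides it by 3 and adds at most $\tau/4$. Hence $e_0\le\tau$.

*The inner solves.* On a convex function with $L_1$-Lipschitz gradient, $q$ accelerated steps from distance $\varrho$ leave an objective gap of at most $2L_1\varrho^2/(q+1)^2$ [18, Theorem 4.4]. By strong convexity, the remaining distance is at most $2\sqrt\kappa\varrho/(q+1)$. This gives the factor 6 for Option V.

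For Option H, Step 3 is exact. In Step 2, a Newton step maps distance $\varrho$ to at most $L_2\varrho^2/(2\mu)$. Inductively, (D.1) and $G_t\le2\kappa L_0$ give $e_t\le\kappa L_0$. The starting distance therefore satisfies $\varrho\le a_t+\kappa s_t\le L_0/\ell$, so $L_2\varrho\le\mu$. Two steps then reduce it by a factor of at least 8.

*Descent.* Since $\alpha\le1/(4\kappa^2\ell)$,

$$
\Phi(x_{t+1})\le\Phi(x_t)-\tfrac\alpha2(G_t^2-e_t^2).
$$

By (D.1) and Minkowski's inequality,

$$
\Big(\sum_{t<S}e_t^2\Big)^{1/2}\le\frac13\Big(\sum_{t<S}G_t^2\Big)^{1/2}+4\tau\sqrt S.
$$

Combining the two displays gives

$$
\frac1S\sum_{t<S}G_t^2\le\frac97\Big(\frac{16\kappa^2\ell\Delta}S+32\tau^2\Big)\le\frac\epsilon3.
$$

By Markov's inequality, the output is $\epsilon$-stationary with probability at least $2/3$. Each iteration takes $O(\sqrt\kappa)$ rounds with Option V and $O(1)$ rounds with Option H. ∎
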